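# The best order of first-order methods with and without function values, under inexact placement of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** Modified secant equations use function values to improve curvature estimates. We determine how much this information can add to the order of convergence. The objective is uniformly convex in $n$ variables, with a bounded and $\alpha$-Hölder third derivative. We allow every deterministic method that uses one evaluation point per iteration and tolerates small relative displacements of its trial points. The tolerance may decrease doubly exponentially, at the rate of the secant method. In this class, function values strictly increase the best order in every dimension. We also give formulas for the best orders with and without function values, exact up to $n^{-(1+o(1))n/6}$. With gradients alone the formula is the classical secant order. With function values it is the secant order in $n-(1+o(1))\sqrt{2n\log(1+\alpha)/\log n}$ variables. The formulas for $\alpha=1$ remain valid for infinitely differentiable objectives.

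**Keywords** Unconstrained optimization · Modified quasi-Newton equation · Tensor model · Optimal order of convergence · Multivariate interpolation

**Mathematics Subject Classification** 90C53 · 65K05 · 65Y20

## 1 Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n,$$
where $f$ is smooth and uniformly convex, with gradient $g$, Hessian $G$ and minimizer $x^*$.

An ordinary quasi-Newton update ignores the function values computed along with the gradients. Many modifications use them, among them those of Biggs [2], Yuan [14], and Zhang, Deng and Chen [15]. Biglari and Ebadian [3] derive one from a fourth order tensor model and prove R-linear convergence of the resulting limited memory method. Such theorems show that a modification preserves a known rate. They leave open whether function values permit a rate that no use of gradients alone can match, and how much can be gained from tensor models of higher order.

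In one variable these questions are classical [5,11,12]. In $n$ variables the benchmark is the secant order. For real $\nu\ge0$, let $\tau_\nu>1$ be the root of
$$t=1+t^{-\nu}.$$
The sequential secant method has R-order at least $\tau_n$ when its points stay in general position [9]. Woźniakowski [13] and Jankowska [6] studied maximal orders of multivariate iterations and their dependence on the position of the points. The order $\tau_{n-1}$ has been obtained from more expensive information. Ritter [10] uses exact line searches and a condition on the iterates, and Kumada, Marumo and Takeda [7] use exact generalized eigenpairs of the Hessian. For BFGS itself, the Q-order can equal one [8].

We compare all deterministic methods, with unlimited memory and computation, that tolerate a small relative error in the placement of each trial point (Assumption 2). Let $\rho^{g}$ be their best order with one gradient per iteration. Let $\rho^{fg}$ be the best order when the function value at the same point is also supplied. Put
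$$\mu(t)=t^{-n}\max_{0\le d\le n}\min\Big\{t^{d},\,(1+\alpha)\,t^{-\binom d2}\Big\},\tag{1}$$
where $d$ runs over integers, and let $\sigma_n$ be the root of $t=1+\mu(t)$. For objectives with a bounded $\alpha$-Hölder third derivative, we prove that $\rho^g<\rho^{fg}$ for every $n$. For $n\ge10$ we prove
$$\tau_n\le\rho^{g}\le\tau_n+\varepsilon_n,\qquad \sigma_n\le\rho^{fg}\le\sigma_n+\varepsilon_n,\qquad \varepsilon_n=n^2(\tau_n-1)^{n/6}.\tag{2}$$
With $\alpha=1$, the bounds (2) also hold for $C^\infty$ objectives. For instance, when $n=1000$ and $\alpha=1$, the two best orders are $\tau_{1000}$ and $\tau_{985}$, to within $10^{-370}$.

The main contribution is the upper bounds on the order. Their proof uses the placement tolerance, and we do not claim them for methods that depend on exact placement.

Section 2 derives the secant equations that attain $\sigma_n$, and Sect. 3 proves convergence of the resulting method. Section 4 establishes the upper bounds. The orders are compared in Sect. 5, and Sect. 6 concludes.

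## 2 Derivation of the multisecant equations

Suppose that the third derivative of $f$ is bounded and $\alpha$-Hölder, with $0<\alpha\le1$. Write $f_k,g_k,G_k$ for the values of $f,g,G$ at $x_k$. At iteration $k$, put
$$s_j=x_k-x_{k-j},\qquad y_j=g_k-g_{k-j},\qquad \phi_j=4(f_{k-j}-f_k)+2(g_k+g_{k-j})^Ts_j .$$
The curvature estimate $s_j^Ty_j+\phi_j$ of [3] cancels the fourth order tensor and retains a third order error. We need to cancel the third order tensor, so we use the estimate of [15],
$$\omega_j=s_j^Ty_j+\tfrac32\phi_j .$$
Every cubic $\varphi$ satisfies $\varphi''(0)=6(\varphi(1)-\varphi(0))-4\varphi'(0)-2\varphi'(1)$. Applying this to the Taylor polynomial of $f$ along the segment from $x_k$ to $x_{k-j}$ gives the second of the bounds
$$\|G_ks_j-y_j\|\le C\|s_j\|^2,\qquad |s_j^TG_ks_j-\omega_j|\le C\|s_j\|^{3+\alpha}.\tag{3}$$
The first is the usual secant estimate.

Thus the scalar $\omega_j$ remains useful for some time after the vector $y_j$ has become too inaccurate. Moreover, by symmetry, $n-d$ vector equations leave only $\binom{d+1}2$ entries of the Hessian undetermined. Accordingly, for $0\le d\le n$ we set
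$$a=n-d,\qquad m=a+\binom{d+1}2=n+\binom d2,\tag{4}$$
and look for a symmetric $B$ with
$$Bs_j\approx y_j\quad(1\le j\le a),\qquad s_j^TBs_j\approx\omega_j\quad(a<j\le m).$$
For $u=(u_1,\dots,u_m)$, define a linear map on symmetric matrices by
$$L_u(B)=\big(Bu_1,\dots,Bu_a,\;u_{a+1}^TBu_{a+1},\dots,u_m^TBu_m\big).$$

**Lemma 1** *There is a nonzero polynomial $P_d(u)$, homogeneous in each $u_j$, such that $\|L_u(B)\|\ge c|P_d(u)|\,\|B\|$ whenever all $\|u_j\|\le2$. Here $c>0$ depends only on $n$.*

*Proof* Let $\mathbf e_i$ be the coordinate vectors. Take $u_j=\mathbf e_j$ for $j\le a$, and let the remaining $u_j$ be the vectors $\mathbf e_i+\mathbf e_l$ with $a<i\le l\le n$. Then $L_u$ is injective. Let $P_d$ be a minor of order $\binom{n+1}2$ that is nonzero at this $u$. Each row is homogeneous in a single $u_j$, and the inequality follows from Cramer's rule. ∎

With $u_j=s_j/\|s_j\|$, we define $B_k$ as the symmetric least squares solution of
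$$L_u(B)=\Big(\frac{y_1}{\|s_1\|},\dots,\frac{y_a}{\|s_a\|},\frac{\omega_{a+1}}{\|s_{a+1}\|^2},\dots,\frac{\omega_m}{\|s_m\|^2}\Big).\tag{5}$$
For $d=0$ no function values are used.

## 3 Convergence property

Fix $M_3>0$ and $0<M_1<M_2$. After scaling $f$, we may take $M_1<1<M_2$.

**Assumption 1** *The function $f$ belongs to $C^3(\mathbb R^n)$, and for all $x,x'$,*
$$M_1I\preceq G(x)\preceq M_2I,\qquad \|D^3f(x)\|\le M_3,\qquad \|D^3f(x)-D^3f(x')\|\le M_3\|x-x'\|^\alpha .$$

We denote this class by $\mathcal F_\alpha$ and put $\mathcal F_\infty=\mathcal F_1\cap C^\infty$. In statements about $\mathcal F_\infty$ we take $\alpha=1$.

**Assumption 2** *At iteration $k$ the method chooses a trial point $\tilde x_k$ as an arbitrary deterministic function of the earlier data. It receives a point $x_k$ with*
$$\|x_k-\tilde x_k\|\le\eta_k\|\tilde x_k-x^*\|,\tag{6}$$
*together with $g(x_k)$, or with $f(x_k)$ and $g(x_k)$. The method may know the constants of the class. It may also prescribe in advance any tolerances $\eta_k\in(0,1)$ with $\log(1/\eta_k)=O(\tau_n^k)$.*

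A constant $\eta_k$ corresponds to storing each iterate with a fixed number of digits beyond its correct ones. Assumption 2 even lets that number grow exponentially.

A method *has order $t$* on a class if the following holds for every $f$ in the class and every run satisfying (6): for each $1<t'<t$, we have $\|x_k-x^*\|\le\exp(-t'^k)$ for all large $k$. The numbers $\rho^g$ and $\rho^{fg}$ are the suprema of these orders for the two kinds of data.

Let $t_d$ be the root of
$$t=1+\min\{t^{-a},(1+\alpha)t^{-m}\}.\tag{7}$$
The right side is nonincreasing, so $t_0=\tau_n$ and $\max_dt_d=\sigma_n$.

Choose an $m$-periodic sequence of unit vectors $w_k$ with $P_d(w_{k-1},\dots,w_{k-m})\ne0$ for all $k$. This is possible because the product of the $m$ cyclic shifts of $P_d$ is a nonzero polynomial.

> **Algorithm 1** (Multisecant method with function values)
>
> Given $d$ and positive constants $\delta,K,\lambda$, set $R_k=K^{-1}\exp(-\lambda t_d^k)$.
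>
> 1. Take gradient steps with stepsize $1/M_2$ until the current point $\hat x$ satisfies $\|g(\hat x)\|\le M_1\delta R_m/2$. Restart the iteration count.
> 2. For $k=0,\dots,m$, set $\tilde x_k=\hat x+R_kw_k$.
> 3. For $k\ge m$, compute $B_k$ from (5) and set $\tilde x_{k+1}=x_k-B_k^{-1}g_k+R_{k+1}w_{k+1}$.

**Theorem 1** *There are $\delta,K,\lambda,\eta>0$ such that Algorithm 1, with the constant tolerance $\eta_k=\eta$, has order $t_d$ on $\mathcal F_\alpha$ from every starting point. Consequently $\rho^g\ge\tau_n$ and $\rho^{fg}\ge\sigma_n$.*

*Proof* By Lemma 1, choose $\delta\le1/10$ such that the least singular value of $L_u$ is bounded away from zero whenever $\|u_j+w_{k-j}\|\le6\delta$ for $1\le j\le m$. Choose $\eta\le\delta/4$ with $(1+\eta)(1-M_1/M_2)<1$. Then Step 1 terminates. Take $K\ge1$, and take $\lambda$ so large that $R_{k+1}\le\delta R_k$ for all $k\ge0$.

We prove by induction that
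$$\|x_k-x^*-R_kw_k\|\le\delta R_k.\tag{8}$$
By (6), it suffices to prove this for $\tilde x_k$ with $\delta/2$ in place of $\delta$. For $k\le m$ that follows from the stopping test.

Assume (8) up to an index $k\ge m$. Then $\|s_j+R_{k-j}w_{k-j}\|\le3\delta R_{k-j}$, so $\|u_j+w_{k-j}\|\le6\delta$. By (3), the residual of $G_k$ in (5) is at most $Ce_k$, where
$$e_k=\max\{R_{k-a},R_{k-m}^{1+\alpha}\}.$$
Hence $\|B_k-G_k\|\le Ce_k$, and $B_k\succeq\frac12M_1I$ if $\lambda$ is large. Since $R_k\le e_k$,
$$\|x_k-B_k^{-1}g_k-x^*\|\le\|B_k^{-1}\|\Big(\|B_k-G_k\|\,\|x_k-x^*\|+\|G_k(x_k-x^*)-g_k\|\Big)\le Ce_kR_k ,$$
with $C$ independent of $K$ and $\lambda$. By (7), $e_kR_k\le R_{k+1}/K$. Taking $K\ge2C/\delta$ completes the induction. ∎

## 4 Optimality property

**Theorem 2** *Let $n\ge10$. Under Assumption 2, the bounds (2) hold on $\mathcal F_\alpha$ for each $0<\alpha\le1$, and on $\mathcal F_\infty$.*

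**Theorem 3** *Let $n\ge1$ and $0<\alpha\le1$, and let $\bar\tau_n$ be the root of $t=1+t^{-n}+\alpha t^{-2n}$. Under Assumption 2, the best orders on $\mathcal F_\alpha$ satisfy*
$$\rho^g\le\bar\tau_n<\sigma_n\le\rho^{fg}.$$

As in the one-dimensional argument of Brent, Winograd and Wolfe [5], we build an objective by successive perturbations that leave all earlier data unchanged. The task is to find perturbations that move the minimizer far enough, whatever the distances of the earlier points. Below, $c$ and $C$ denote positive constants that may depend on $n,\alpha,t$, but not on $k,\lambda,\gamma$ or the points.

### 4.1 General position

Let $P$ be a polynomial in vectors $v_0,\dots,v_p\in\mathbb R^n$, and let $r=(r_0,\dots,r_p)$ be positive. To a monomial of degree $\nu_i$ in $v_i$ for each $i$, assign the weight $\prod r_i^{\nu_i}$. Let $|P|_r$ be the largest product of the absolute value of a coefficient and the weight of its monomial.

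Given a finite family $\mathcal P$ of nonzero polynomials, call a tuple of nonzero vectors *$\gamma$-generic* if
$$|P(v_0,\dots,v_p)|\ge\gamma|P|_r\quad\text{for all }P\in\mathcal P,\qquad\text{where } r_i=\|v_i\|.$$

**Lemma 2** *There is $C_1\ge1$, depending only on $\mathcal P$, with the following property. Let $\eta_k\in(0,1/2]$ be nonincreasing, and let nonzero vectors $\tilde v_k$ be revealed one at a time, possibly depending on earlier choices. On seeing $\tilde v_k$, one can choose $\hat v_k$ with $\|\hat v_k-\tilde v_k\|\le\frac12\eta_k\|\tilde v_k\|$ so that every tuple $(\hat v_{k-p},\dots,\hat v_k)$ is $\eta_k^{C_1}$-generic.*

*Proof* Put $\mathcal P_p=\mathcal P$. For $i=p,\dots,0$, regard the members of $\mathcal P_i$ as polynomials in $v_i$, and let $\mathcal P_{i-1}$ consist of their nonzero coefficients.

At step $k$, consider all nonzero polynomials
$$\Psi=P(\hat v_{k-i},\dots,\hat v_{k-1},\,\cdot\,),\qquad P\in\mathcal P_i,\quad 0\le i\le p,$$
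for which the earlier vectors exist. Their number and degrees are bounded. We claim that some $\hat v_k$ in the allowed ball satisfies
$$|\Psi(\hat v_k)|\ge\eta_k^C|\Psi|_{\|\hat v_k\|}\quad\text{for all these }\Psi.\tag{9}$$

By scaling, assume $\|\tilde v_k\|=1$ and $|\Psi|_1=1$. The product $\Psi^*$ of these polynomials has $|\Psi^*|_1\ge c$, by compactness. Substitute $v=\tilde v_k+\frac12\eta_ku$ and use the equivalence of norms on polynomials of bounded degree. This shows that the maximum of $|\Psi^*|$ on the ball is at least $c\eta_k^{\deg\Psi^*}$. Each factor is at most $C$ in absolute value there. At a maximizer, each factor is therefore at least $\eta_k^C$ in absolute value. Since $\|\hat v_k\|\le2$, (9) follows.

Induction on $i$, using (9), gives $|P(\hat v_{k-i},\dots,\hat v_k)|\ge\eta_k^{(i+1)C}|P|_r$ for $P\in\mathcal P_i$. ∎

### 4.2 Invisible perturbations

Fix $t>\tau_n$ and $\lambda\ge1$, and put $\beta_j=\exp(-\lambda t^j)$. A *configuration* consists of points $x_{-p},\dots,x_k$ with $k\ge0$, a point $x^\circ$, and a number $0<\gamma\le2^{-k-1}$, such that
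$$\|x_j-x^\circ\|\ge\beta_j\ \text{ for all }j,\qquad (x_{k-p}-x^\circ,\dots,x_k-x^\circ)\text{ is $\gamma$-generic}.\tag{10}$$
A function is *invisible* if its data vanish at every $x_j$. We write $\|h\|_*$ for the sum of the supremum norms of $h,Dh,D^2h,D^3h$ and the $\alpha$-Hölder constant of $D^3h$.

We consider three cases.

| Case | Data | Dimension | $p$ | $\Theta$ |
|---|---|---|---|---|
| (i) | gradient | $n\ge10$ | $\lfloor (n+1)(n+2)/6\rfloor-1$ | $1+t^{-n}+\varepsilon_n$ |
| (ii) | value and gradient | $n\ge10$ | $\lfloor (n+1)(n+2)/6\rfloor-1$ | $1+\mu(t)+\varepsilon_n$ |
| (iii) | gradient | $n\ge1$ | $2n-1$ | $1+t^{-n}+\alpha t^{-2n}$ |

**Lemma 3** *In each case there is a finite family $\mathcal P$ such that every configuration admits an invisible $h\in C^\infty$ with*
$$\|\nabla h(x^\circ)\|=1,\qquad \|h\|_*\le\gamma^{-C}\beta_k^{-\Theta}.\tag{11}$$
*In cases (i) and (ii) with $\alpha=1$, the same bound holds for $\sup\|D^lh\|$ for every $l$, with $C$ depending on $l$.*

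The first two cases use the following part of the Alexander–Hirschowitz theorem [1]; see [4, Theorem 1.1].

> Let $n\ge6$, $l\in\{3,4\}$ and $Nn\le\binom{n+l-1}{l}$. For general $u_1,\dots,u_N\in\mathbb C^n$, the map $T\mapsto(\nabla T(u_1),\dots,\nabla T(u_N))$ from forms of degree $l$ to $\mathbb C^{Nn}$ is onto.

In particular, a maximal minor of this map is a nonzero polynomial with integer coefficients, homogeneous in each $u_i$.

*Proof of Lemma 3*

**Step 1: normalization.** Write $b_i=\beta_{k-i}=\beta_k^{t^{-i}}$. List the last $p+1$ vectors $x_j-x^\circ$ as $v_0,\dots,v_p$, with lengths $r_0\le\dots\le r_p$. By (10), at most $i$ of them are shorter than $b_i$. Hence $r_i\ge b_i$.

Move the origin to $x^\circ+v_0$. The point $x^\circ$ is then at $z_0=-v_0$, and the other $p$ recent points are at $z_i=v_i-v_0$. Put $u_i=z_i/r_i$, so that $\|u_0\|=1$ and $\|u_i\|\le2$.

Finitely many polynomials $Q(z_0,\dots,z_p)$ will be named below. For each of them, $\mathcal P$ contains
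$$P(v)=Q(-v_0,v_1-v_0,\dots,v_p-v_0)$$
and all polynomials obtained by permuting its arguments. Since $Q(z)=P(-z_0,z_1-z_0,\dots,z_p-z_0)$ and $r_0\le r_i$, we have $|Q|_r\le C|P|_r$. Consequently, if $Q$ contains a monomial of degrees $\nu_0,\dots,\nu_p$, then
$$|Q(z)|\ge c\gamma\prod_ir_i^{\nu_i}.\tag{12}$$
When $Q$ is homogeneous in each argument, this says $|Q(u)|\ge c\gamma$.

Let $\theta=\gamma^{C_0}$, with $C_0\ge3$ a large constant. Only the $p+1$ recent points can be closer to $x^\circ$ than $b_{p+1}$. So one of the $p+2$ intervals $(\theta^{i+1}b_{p+1},\theta^ib_{p+1})$, $0\le i\le p+1$, contains none of the distances. We obtain $R$ with
$$\gamma^Cb_{p+1}\le R\le1$$
such that each $x_j$ is either *inner*, meaning $\|x_j-x^\circ\|\le R$, or *outer*, meaning $\|x_j-x^\circ\|\ge R/\theta$. Let $J=\{i\ge1:r_i\le R\}$.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ equal to $1$ for $\|x\|\le3$ and to $0$ for $\|x\|\ge4$.

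**Step 2: preparation for cases (i) and (ii).** Here $p\ge\max\{2n,n^2/6\}$. Let $\psi(x)=\|x\|^2/(1+\|x\|^2)$ and
$$\Pi(x)=\chi(x-x^\circ)\prod_{x_j\text{ outer}}\psi(x-x_j).$$
This function and its gradient vanish at every outer point. Each derivative of fixed order is bounded by a power of $k+p+2$, hence by $\gamma^{-C}$.

Since $\tau_n^{n+1}>2$, we have $1/(t-1)\le(n+1)/\log2$. Therefore
$$2(p+1)t^{-p-1}+\frac{2t^{-p}}{t-1}\le n^2\tau_n^{-p}\le\varepsilon_n .$$
It follows that
$$\Pi(x^\circ)\ge2^{-k-p-1}R^{2(p+1)}\prod_{i>p}b_i^2\ge\gamma^C\beta_k^{\varepsilon_n}.\tag{13}$$
If there is no inner point, take $h=\ell\,\Pi/\Pi(x^\circ)$, where $\ell$ is affine with unit slope and $\ell(x^\circ)=0$. We may thus assume $r_0\le R$.

For $i\in J\cup\{0\}$, put $\zeta_i=r_i\nabla\log\Pi(z_i)$. The bound $\|\nabla\log\psi(x)\|\le2/\|x\|$ gives
$$\|\zeta_i\|\le4(k+p+1)\theta\le 4(p+1)\gamma^{C_0-1}.\tag{14}$$

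Apply (12) to the two Alexander–Hirschowitz minors with $N=p+1$. On cubic forms and on quartic forms, the map
$$T\mapsto(\nabla T(u_0),\dots,\nabla T(u_p))\tag{15}$$
then has a right inverse of norm at most $C/\gamma$.

In case (i), take $d=1$. In case (ii), let $d$ be the least positive integer with $t^{\binom{d+1}2}\ge1+\alpha$. Then $t^{\binom d2}<2<t^{n+1}$, so $d\le n$ and $m\le2n\le p$. In case (ii), the terms of (1) with indices $d-1$ and $d$ show that
$$\max\{t^{-a-1},(1+\alpha)t^{-m}\}\le\mu(t).\tag{16}$$

The quadratic forms whose gradients vanish at $u_1,\dots,u_a$ form a space of dimension at least $\binom{d+1}2=m-a$. Hence there is a quadratic form $q$ of norm one with
$$\nabla q(u_i)=0\quad(1\le i\le a),\qquad q(u_i)=0\quad(1\le i<m).$$
Lemma 1 and (12), applied to $P_d(u_1,\dots,u_{m-1},u_0)$, give $|q(u_0)|\ge c\gamma$. By Euler's identity,
$$u_0^T\nabla(\Pi q)(z_0)=\Pi(z_0)\,r_0\,q(u_0)\,(2+u_0^T\zeta_0).$$
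Together with (13) and (14), this yields
$$\|\nabla(\Pi q)(z_0)\|\ge\gamma^C\beta_k^{1+\varepsilon_n}.\tag{17}$$
We now make $\Pi q$ invisible without changing this gradient.

**Step 3: case (i).** We seek a cubic form $T$ with $\nabla(\Pi T)(z_0)=0$ and $\nabla(\Pi(q+T))(z_i)=0$ for $i\in J$. These conditions read
$$\nabla T(u_0)+T(u_0)\zeta_0=0,\qquad \nabla T(u_i)+T(u_i)\zeta_i=-\frac{\nabla q(u_i)+q(u_i)\zeta_i}{r_i}\quad(i\in J).$$
By (14), for large $C_0$ the left sides are a small perturbation of the corresponding components of (15). They therefore still have a right inverse of norm at most $C/\gamma$.

The right sides vanish for $i<n$ and have norm at most $C/b_n$ otherwise. So there is a solution with $\|T\|\le C/(\gamma b_n)$. The function $\Pi(q+T)$ also has zero gradient at the origin and at the outer points, so it is invisible. Its derivatives of each order are bounded by $\gamma^{-C}/b_n$. Normalizing and using (17) proves (11).

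**Step 4: case (ii).** By (15), choose a cubic form $T$ with $\nabla T(z_0)=0$ and, for $i\in J$,
$$\nabla T(z_i)=\begin{cases}-\nabla q(z_i),&i<m,\\-3\nabla q(z_i),&i\ge m.\end{cases}$$
For each $i\in J$ with $i\ge m$, choose a quartic form $W_i$ with $\nabla W_i(z_i)=2\nabla q(z_i)$ and $\nabla W_i(z_l)=0$ for all $l\ne i$. We can arrange
$$\|T\|\le\frac C{\gamma b_{a+1}},\qquad \|W_i\|\le\frac C{\gamma r_i^2}.$$
Define
$$H(x)=q(x)+T(x)+\sum_{i\in J,\ i\ge m}\chi(x/r_i)W_i(x),$$
omitting the factors $\chi(x/r_i)$ when $\alpha=1$.

By Euler's identity, $W_i(z_l)=0$ for $l\ne i$. Thus $\nabla H(z_i)=0$ for $i\in J$. The values vanish as well:

- For $i<m$, we have $q(z_i)=T(z_i)=0$.
- For $i\ge m$, we have $T(z_i)=-2q(z_i)$ and $W_i(z_i)=q(z_i)$.

Also, $H$ and its gradient vanish at the origin. Hence $\Pi H$ is invisible, and it has the same gradient at $z_0$ as $\Pi q$.

Scaling gives $\|\chi(\cdot/r_i)W_i\|_*\le Cr_i^{1-\alpha}\|W_i\|$. By (16),
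$$\|\Pi H\|_*\le\gamma^{-C}\max\{b_{a+1}^{-1},\,b_m^{-1-\alpha}\}\le\gamma^{-C}\beta_k^{-\mu(t)}.$$
For $\alpha=1$, the function $H$ is a polynomial whose coefficients obey this bound. The bound then holds for derivatives of $\Pi H$ of every order. Normalizing and using (17) proves (11).

**Step 5: interpolation in case (iii).** In small dimensions the map (15) is not onto, so we solve for the quadratic and cubic terms together.

Let $\Delta=\det(u_1,\dots,u_n)$, and let $\Delta_{ij}$ be this determinant with $u_i$ replaced by $u_j$. By (12), $|\Delta|\ge c\gamma$. Given a cubic form $T$, define a matrix $E$ by $Eu_i=-r_i\nabla T(u_i)$ for $1\le i\le n$. Consider the following linear equations for $T$:
$$u_l^T\nabla T(u_i)-\frac{r_l}{r_i}u_i^T\nabla T(u_l)=0\qquad(1\le l<i\le n),\tag{18}$$
$$\Delta\nabla T(u_j)-\sum_{i=1}^n\frac{r_i}{r_j}\Delta_{ij}\nabla T(u_i)=0\qquad(n<j<2n),\tag{19}$$
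$$\sum_{i=1}^n\frac{r_i}{r_n}\Delta_{i0}\,u_n^T\nabla T(u_i)-\frac{r_0}{r_n}\Delta\,u_n^T\nabla T(u_0)=1.\tag{20}$$
Equations (18) say that $E$ is symmetric. For $H(x)=\frac12x^TEx+T(x)$, the definition of $E$ and (19) give $\nabla H(z_j)=0$ for $1\le j<2n$. Equation (20) gives $\Delta\,u_n^T\nabla H(z_0)=-r_0r_n$.

Call the system obtained by replacing every ratio $r_i/r_j$ with $i<j$ by zero the *limit system*. Its rows are the functionals
$$u_l^T\nabla T(u_i)\ \ (1\le l<i\le n),\qquad \Delta\nabla T(u_j)\ \ (n<j<2n),\qquad 3\Delta_{n0}T(u_n).$$
We show that they are independent for some $u$.

Write $x=(\xi_1,\dots,\xi_n)$, and put
$$\ell=\xi_1+\dots+\xi_n,\qquad q_i=\xi_i(\xi_i-\xi_1-\dots-\xi_{i-1}).$$
Take $u_i=\mathbf e_i$ for $1\le i\le n$, and $u_0=\mathbf e_n$. The forms $q_1,\dots,q_{n-1}$ are independent on the hyperplane $\ell=0$, where $\xi_1,\dots,\xi_{n-1}$ are free coordinates. So we can choose independent vectors $u_{n+1},\dots,u_{2n-1}$ in that hyperplane for which the matrix $(q_i(u_{n+j}))_{1\le i,j<n}$ is nonsingular.

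The rows $\nabla T(u_j)$, $j>n$, are independent. Indeed, in a basis containing these $u_j$, they are nonzero multiples of distinct coefficients of $T$. Their common kernel contains
$$\mathcal S=\{\ell S:\ S\text{ a quadratic form},\ S(u_j)=0\text{ for }n<j<2n\},$$
which has dimension at least $\binom n2+1$. There are exactly $\binom n2+1$ other rows. It therefore suffices to show that no nonzero element of $\mathcal S$ is annihilated by all of them.

Write $S=\sum_{l\le i}S_{li}\xi_l\xi_i$. Then $\mathbf e_l^T\nabla(\ell S)(\mathbf e_i)=S_{ii}+S_{li}$ for $l<i$. If these vanish, then $S=\sum_iS_{ii}q_i$. The last row gives $S_{nn}=0$, and the conditions $S(u_j)=0$ then force $S=0$. This proves independence.

Fix a maximal minor of the limit system that is not identically zero in $u$. The rows (18), (19) and (20) become polynomial in $z$ after multiplication by
$$r_i^2r_l,\qquad r_j^2\,r_1\cdots r_n,\qquad r_0r_n^2\,r_1\cdots r_n,$$
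respectively. So the corresponding minor of the full system has the form $Q(z)/\prod r_i^{\nu_i}$ for a fixed polynomial $Q$.

A nonempty product of ratios $r_i/r_j$ with $i<j$ is never the constant monomial. Hence the part of $Q$ of degrees $\nu_0,\dots,\nu_p$ is exactly the limit minor, which is nonzero. By (12), the full minor is at least $c\gamma$ in absolute value. All entries of the system are bounded, so Cramer's rule gives a solution with
$$\|T\|\le C\gamma^{-1},\qquad\|E\|\le C\gamma^{-2}r_n,\qquad\|\nabla H(z_0)\|\ge cr_0r_n .$$

**Step 6: localization in case (iii).** Suppose there is an inner point. The function $\chi((x-x^\circ)/R)H(x)$ is invisible, and its norm is at most $\gamma^{-C}(r_nR^{-1-\alpha}+R^{-\alpha})$. After normalization, $R\ge\gamma^Cb_{2n}$ gives
$$\|h\|_*\le\gamma^{-C}\big(b_0b_nb_{2n}^\alpha\big)^{-1}=\gamma^{-C}\beta_k^{-\Theta}.$$
If there is no inner point, replace $H$ by an affine function of unit slope vanishing at $x^\circ$. The norm is then at most $CR^{-2-\alpha}$, which obeys the same bound. ∎

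### 4.3 Proof of Theorems 2 and 3

Take one of the three cases, and suppose that $t>\tau_n$ and $t>\Theta$. We show that no method has order greater than $t$.

Number the iterations of the method from $1$. A run that satisfies smaller tolerances also satisfies the given ones. We may therefore assume $\eta_k=\exp(-\kappa\tau_n^k)$ for $k\ge-p$, with $\kappa$ so large that $\eta_k\le\min\{1/2,2^{-k-1}\}$. Put $\gamma_k=\eta_k^{C_1+2}$.

Because $t>\max\{\tau_n,\Theta\}$, the series
$$\sum_{k\ge0}16\beta_{k+1}\gamma_k^{-C}\beta_k^{-\Theta}=16\sum_{k\ge0}\exp\big(C(C_1+2)\kappa\tau_n^k-\lambda(t-\Theta)t^k\big)\tag{21}$$
converges for every $C$, and its sum tends to zero as $\lambda\to\infty$.

With $C$ as in (11), choose $\lambda$ so large that every function within $\|\cdot\|_*$-distance (21) of $\frac12\|x\|^2$ belongs to $\mathcal F_\alpha$ and has Hessian between $\frac12I$ and $2I$. We also require $4\beta_{-p}\le1$ and $64\beta_{j+1}\le\beta_j$ for $j\ge-p$. One further lower bound on $\lambda$ appears below.

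We construct functions $F_k$ with minimizers $x_k^\circ$ such that
$$\|\tilde x_k-x_k^\circ\|\ge4\beta_k,\qquad\|x_k^\circ-x_{k-1}^\circ\|\le32\beta_k.\tag{22}$$
For $k\le0$, take $F_k=\frac12\|x\|^2$. Let $\tilde x_{-p},\dots,\tilde x_0$ be auxiliary unit vectors, which are not shown to the method.

At every step $k\ge-p$, apply Lemma 2 to $\tilde v_k=\tilde x_k-x_k^\circ$ and set $x_k=x_k^\circ+\hat v_k$. Then $\|\hat v_k\|\ge3\beta_k$. For $k\ge1$, give the method $x_k$ and the data of $F_k$ there.

Suppose the construction has reached an index $k\ge0$. For $j\le k$, (22) gives
$$\|x_k^\circ-x_j^\circ\|\le64\beta_{j+1}\le\beta_j,\qquad\text{so}\qquad\|x_j-x_k^\circ\|\ge2\beta_j.\tag{23}$$
For $j\ge k-p$, the vector $x_j-x_k^\circ$ differs from $\hat v_j$ by a relative amount of at most
$$\delta_k=22\exp(-\lambda(t-1)t^{k-p}).$$
This changes both the value and the weighted norm of each $P\in\mathcal P$ by at most $C\delta_k|P|_r$. Since $t>\tau_n$, a large $\lambda$ makes $\delta_k/\eta_k^{C_1}$ uniformly small. Lemma 2 therefore shows that (10) holds with $x^\circ=x_k^\circ$ and $\gamma=\gamma_k$.

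Let $h_k$ be given by Lemma 3. The functions $F_k$ and $F_k+16\beta_{k+1}h_k$ give the same data so far, and hence the same trial point $\tilde x_{k+1}$. By the Hessian bounds, the distance between their minimizers lies between $8\beta_{k+1}$ and $32\beta_{k+1}$. One of these minimizers is at distance at least $4\beta_{k+1}$ from $\tilde x_{k+1}$. Let $F_{k+1}$ be the corresponding function. This preserves (22).

By (21), $F_k$ converges to some $f\in\mathcal F_\alpha$, and $x_k^\circ$ converges to its minimizer $x^*$. In cases (i) and (ii) with $\alpha=1$, the last assertion of Lemma 3 gives $f\in\mathcal F_\infty$.

All later perturbations are invisible at $x_j$, so the method has received the data of $f$. By (22) and (23),
$$\|\tilde x_j-x^*\|\ge\tfrac34\|\tilde x_j-x_j^\circ\|,$$
so the run satisfies (6). Finally, (23) gives
$$\|x_j-x^*\|\ge\exp(-\lambda t^j)\qquad\text{for all }j.$$
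The order of the method is thus at most $t$.

The function $\Theta$ is nonincreasing in $t$. Hence $t>\Theta$ holds in case (i) for $t>\tau_n+\varepsilon_n$, in case (ii) for $t>\sigma_n+\varepsilon_n$, and in case (iii) for $t>\bar\tau_n$. With Theorem 1, this proves Theorem 2 and the outer inequalities of Theorem 3.

At $t=\bar\tau_n$ we have $1+\alpha t^{-n}<\min\{t,1+\alpha\}$. Therefore
$$t-1=t^{-n}(1+\alpha t^{-n})<t^{-n}\min\{t,1+\alpha\}\le\mu(t),$$
which gives $\bar\tau_n<\sigma_n$. ∎

The minimizer in this construction satisfies $\|x^*\|\le64\beta_1$. The upper bounds therefore also hold when the solution is known to lie in a prescribed ball, however small.

## 5 Comparison of the orders

**Corollary 1** *Under Assumption 2, on $\mathcal F_\alpha$ with $\alpha$ fixed or on $\mathcal F_\infty$, write $\rho^g=\tau_{n-s^g}$ and $\rho^{fg}=\tau_{n-s^{fg}}$. As $n\to\infty$,*
$$s^g\to0,\qquad s^{fg}\sim\sqrt{\frac{2n\log(1+\alpha)}{\log n}} .$$

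*Proof* The equation for $\tau_\nu$ gives $\tau_\nu-1\sim(\log\nu)/\nu$, so $\varepsilon_n=n^{-(1+o(1))n/6}$. The inverse function $\nu=-\log(t-1)/\log t$ has derivative $O(n^2\log n)$ on $[\tau_n,2]$. Thus the errors in (2) change $\nu$ by $o(1)$, which proves the first claim.

Let $t=\sigma_n=\tau_{n-s}$, and let $d$ be the least positive integer with $t^{\binom{d+1}2}\ge1+\alpha$. Then $t^s=t^n\mu(t)$ lies between $t^{d-1}$ and $t^d$. Since $\binom d2\le n$, we have $s=O(\sqrt n)$ and $\log t\sim(\log n)/n$. The definition of $d$ now gives the second claim. ∎

The table lists the roots for $\alpha=1$ and small $n$, rounded to three decimals. By Theorems 1 and 3, $\rho^g$ lies between $\tau_n$ and $\bar\tau_n$ on $\mathcal F_1$.

| $n$ | $\tau_n$ | $\bar\tau_n$ | $\sigma_n$ |
|---|---|---|---|
| 1 | 1.618 | 1.839 | 2.000 |
| 2 | 1.466 | 1.570 | 1.618 |
| 3 | 1.380 | 1.443 | 1.466 |
| 4 | 1.325 | 1.368 | 1.388 |

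Theorem 2 becomes informative at a few dozen variables. For $\alpha=1$, we have $\sigma_{100}=\tau_{95}$ with $\varepsilon_{100}<10^{-20}$, and $\sigma_{1000}=\tau_{985}$ with $\varepsilon_{1000}<10^{-370}$.

## 6 Conclusion

For deterministic methods that tolerate the displacements (6), function values strictly improve the best order on $\mathcal F_\alpha$ in every dimension. For large $n$, the cubic curvature estimate, imposed along suitably old steps, attains all of this gain up to $\varepsilon_n$. Smoothness beyond a Lipschitz third derivative, tensor models of any order, and unlimited memory together add at most $\varepsilon_n$.

These results count evaluations only. Algorithm 1 stores more than $n$ points and uses the constants of the class, and we make no claim about its practical efficiency. Whether the asymptotic formula for $s^{fg}$ persists under exact placement, that is, with $\eta_k=0$, is not settled here.

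## References

1. Alexander, J., Hirschowitz, A.: Polynomial interpolation in several variables. J. Algebraic Geom. **4**, 201–222 (1995)
2. Biggs, M.C.: Minimization algorithms making use of non-quadratic properties of the objective function. J. Inst. Math. Appl. **8**, 315–327 (1971)
3. Biglari, F., Ebadian, A.: Limited memory BFGS method based on a high-order tensor model. Comput. Optim. Appl. **60**, 413–422 (2015)
4. Brambilla, M.C., Ottaviani, G.: On the Alexander–Hirschowitz theorem. J. Pure Appl. Algebra **212**, 1229–1251 (2008)
5. Brent, R., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341 (1973)
6. Jankowska, J.: Theory of multivariate secant methods. SIAM J. Numer. Anal. **16**, 547–562 (1979)
7. Kumada, J., Marumo, N., Takeda, A.: Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875
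8. Liu, B., Li, C., Wen, Z.: The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596
9. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
10. Ritter, K.: On the rate of superlinear convergence of a class of variable metric methods. Numer. Math. **35**, 293–313 (1980)
11. Tamir, A.: Rates of convergence of a one-dimensional search based on interpolating polynomials. J. Optim. Theory Appl. **27**, 187–203 (1979)
12. Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
13. Woźniakowski, H.: Maximal stationary iterative methods for the solution of operator equations. SIAM J. Numer. Anal. **11**, 934–949 (1974)
14. Yuan, Y.: A modified BFGS algorithm for unconstrained optimization. IMA J. Numer. Anal. **11**, 325–332 (1991)
15. Zhang, J.Z., Deng, N.Y., Chen, L.H.: New quasi-Newton equation and related methods for unconstrained optimization. J. Optim. Theory Appl. **102**, 147–167 (1999)
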